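# The Price of an Unknown Random Effect Covariance for the Oracle Property in the Partially Linear Varying Coefficient Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the partially linear varying coefficient model with $n$ subjects and $l$ random effects whose covariance matrix is unknown and unstructured. Let $r\le l$ bound the average rank of the random effect design matrices, and put
$$\varphi=\min\{1,\sqrt{lr/n},\,l^2/n\}.$$
We assume bounded fourth moments, within-subject covariances within a known factor of known working matrices, small spline bias, and balanced influence of the subjects. On the correct model, which has $J$ coefficients, we construct an estimator whose mean squared distance from oracle generalized least squares is $O(\varphi+J/n)$ times the oracle variance. A Gaussian design shows that no estimator can improve the order $\varphi$ in the worst case when $r\ge2$. Under standard selection conditions and $J=o(n)$, the oracle property therefore holds if $lr=o(n)$, and this condition cannot be weakened uniformly over designs. The covariance estimator uses a finite search that may take exponential time.

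## 1. Introduction

The partially linear varying coefficient (PLVC) model describes longitudinal data in which some effects change with time and others do not. Li [1] added random effects to the selection procedure of [2] and stated convergence rates, sparsity and asymptotic normality. Those results concern bounded cluster sizes, and the covariance is estimated under a single random intercept. More general within-subject covariances are left there as an open problem.

Several efficient procedures are available. References [3] and [4] treat covariances that depend only on the index variable, and [3] allows ultra-high dimensional covariates. Reference [5] proves efficiency for a fixed number of Gaussian random effects and bounded clusters. Reference [6] attains the smallest variance over a given class of weights and lets the clusters grow. When there are many random effects, [7] and [8] replace their covariance by a proxy. This gives consistent selection [7] and optimal rates [8], but in general not the variance of generalized least squares (GLS). With a fixed number of covariance parameters, estimating the weights has a relative cost of order $1/n$ [9] [10]. With many variances and few replicates, the cost need not vanish [11].

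This article determines the worst-case order $\varphi$ of that cost for an unstructured covariance $D$, jointly in $n$, $l$ and $r$ and without logarithmic factors, under the conditions of Section 2.3. There are three regimes:

| Number of random effects | Relative cost $\varphi$ |
|---|---|
| $l\le (nr)^{1/3}$ | $l^2/n$ |
| $(nr)^{1/3}\le l\le n/r$ | $\sqrt{lr/n}$ |
| $l\ge n/r$ | $1$ |

Counting the parameters of $D$ gives the right order only in the first regime. In the second, the cost can vanish even when $D$ is not identifiable. With $m\ge2$ visits per subject, the worst-case threshold for the oracle property is $l\min(l,m)=o(n)$, so it depends on the cluster size.

The proofs use several known ideas. Selection is by a thresholded group Lasso [12] [13], and nothing new is claimed for that step. The covariance is chosen by pairwise tests as in [14], with bounded influence in the spirit of [15], and the sample is split as in [16]. Gaussian sampling as a way of reducing the rank of a positive semidefinite matrix is a form of Maurey's empirical method; see [17]. That positive semidefiniteness can replace regularization was observed for trace regression in [18]. The lower bound uses the integration by parts behind the van Trees inequality [19].

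Section 2 gives the estimator and the theorems, Section 3 discusses computation, and Section 4 checks the conditions in two examples. Section 5 concludes. All proofs are in the Appendix.

## 2. Estimation and Asymptotic Property

### 2.1. Model and Penalized Selection

Consider the model
$$Y_{ij}=X_{ij}^\top\beta+Z_{ij}^\top\theta(U_{ij})+W_{ij}^\top v_i+\varepsilon_{ij},\qquad i=1,\dots,n;\ j=1,\dots,m_i, \tag{1}$$
where $\beta\in\mathbb R^q$, $\theta:[0,1]\to\mathbb R^p$ and $v_i\in\mathbb R^l$. We condition on the covariates, and every quantity may depend on $n$. Let $W_i$ have rows $W_{ij}^\top$. The vectors $W_iv_i+\varepsilon_i$ are independent, with mean zero and covariance
$$\Omega_i=\sigma^2I+W_iDW_i^\top,\qquad D\succeq0 .$$
Fix $r\in[1,l]$ with $n^{-1}\sum_i\operatorname{rank}(W_i)\le r$. When $m_i\le m$, one may take $r=\min(l,m)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

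Expand each component of $\theta$ in $k$ B-splines, and collect the spline coefficients and $\beta$ in a vector $\alpha$. It consists of $p+q$ groups $\alpha_g$, each of size $k$ or $1$. Let $V_i$ be known positive definite working matrices. Multiplying the equations of subject $i$ by $V_i^{-1/2}$ and stacking gives
$$y=F\alpha_0+\rho+e,\qquad \operatorname{Cov}(e_i)=S_i:=V_i^{-1/2}\Omega_iV_i^{-1/2}. \tag{2}$$
Here $\alpha_0$ contains the true $\beta$ and spline approximations of the true functions, and $\rho$ is the approximation error. The groups of $\alpha_0$ vanish outside the nonempty set $A$ of relevant covariates.

Let $F_g$ contain the columns of group $g$. Define
$$\check\alpha\in\arg\min_\alpha\Big\{\tfrac12\|y-F\alpha\|^2+\lambda\sum_g\|F_g\alpha_g\|\Big\},\qquad \hat A=\{g:\|F_g\check\alpha_g\|>\lambda'\}. \tag{3}$$

The remaining steps use only the selected columns. We describe them for the true columns $G=F_A$ and call the result $\hat\alpha^\circ$. The actual estimator $\hat\alpha$ uses $F_{\hat A}$ instead, with generalized inverses if needed, and sets the other groups to zero. Thus $\hat\alpha=\hat\alpha^\circ$ when $\hat A=A$.

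Let $J$ be the number of columns of $G$, and identify vectors supported on $A$ with elements of $\mathbb R^J$. Write $G_i$ for the rows of subject $i$, and put $M=G^\top G$.

### 2.2. Estimators of the Variance Components

We estimate the array $S=(S_1,\dots,S_n)$, which we identify with the corresponding block diagonal matrix. For a known $K\ge1$, let $\mathcal S$ consist of the arrays
$$P_i=V_i^{-1/2}(\sigma_P^2I+W_iD_PW_i^\top)V_i^{-1/2},\qquad \sigma_P^2\ge0,\quad D_P\succeq0,$$
that satisfy $K^{-1}I\preceq P_i\preceq KI$ for all $i$. Put
$$d(P,Q)^2=\frac1n\sum_{i=1}^n\|P_i-Q_i\|^2 .$$
Choose, from the design alone, a maximal subset $\mathcal N\subset\mathcal S$ whose pairwise distances exceed $\sqrt\varphi$. This set is finite.

Assign each subject to $I_1$ or $I_2$ by an independent fair coin. A subscript $(f)$ denotes restriction to $I_f$. For $i\in I_f$, let $\hat e_i$ be the residual vector from the least squares regression of $y_{(f)}$ on $G_{(f)}$.

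For $P,Q\in\mathcal N$, let $u_i$ be a unit eigenvector of $Q_i-P_i$ whose eigenvalue has the largest modulus. Use the same vector for $(Q,P)$. Set
$$w_i=u_i^\top(Q_i-P_i)u_i,\qquad \mu_i=\tfrac12u_i^\top(P_i+Q_i)u_i .$$
With $\psi(x)=\max\{-1,\min(x,1)\}$ and $\eta=1/(128K^2)$, define
$$\Psi_f(P,Q)=\sum_{i\in I_f}\psi\big(\eta w_i\{(u_i^\top\hat e_i)^2-\mu_i\}\big). \tag{4}$$
A positive value favours $Q$ over $P$. The estimator based on $I_f$ is
$$\hat S^{f}\in\arg\min_{P\in\mathcal N}\Lambda_f(P),\qquad \Lambda_f(P)=\max\{d(P,Q):Q\in\mathcal N,\ \Psi_f(P,Q)\ge0\}, \tag{5}$$
with ties broken in a fixed order. It supplies a matrix for every subject, including those outside $I_f$.

Each half is now fitted with the weights from the other half. Write $\hat\Sigma_f=\hat S^{3-f}_{(f)}$ and $\hat H_f=G_{(f)}^\top\hat\Sigma_f^{-1}G_{(f)}$. On the event
$$\mathcal E=\{G_{(f)}^\top G_{(f)}\succeq M/4\ \text{ for } f=1,2\},$$
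put
$$\hat\alpha^\circ=\frac12\sum_{f=1}^2\hat H_f^{-1}G_{(f)}^\top\hat\Sigma_f^{-1}y_{(f)} . \tag{6}$$
Off $\mathcal E$, put $\hat\alpha^\circ=M^{-1}G^\top y$.

### 2.3. Asymptotic Properties of the Estimators

In this section $C$ depends only on $K$. The bounds in expectation hold for each $n\ge2$, and $K$ is fixed in limits. We use the following conditions.

**(C1)** For every $i$, $K^{-1}V_i\preceq\Omega_i\preceq KV_i$, and $E(u^\top e_i)^4\le K$ for every unit vector $u$.

**(C2)** $M$ is invertible and $h:=\max_i\|G_iM^{-1}G_i^\top\|\le1/(8\log n)$.

For bounded clusters, the first part of (C1) holds with $V_i=I$ if the response variances are bounded and $\sigma^2$ is bounded below. The matrix $D$ may then be singular or have unbounded norm. For arbitrary clusters, it holds with the proxy $V_i=I+W_iW_i^\top$ of [8] if $\sigma^2$ and the eigenvalues of $D$ lie in $[K^{-1},K]$.

**Theorem 1.** Under (C1), the estimators (5) computed with the columns $G$ satisfy
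$$E\,d(\hat S^{f},S)^2\le C\Big(\varphi+\frac{J+\|\rho\|^2}{n}\Big),\qquad f=1,2.$$

The convergence rate of the coefficients needs no restriction on $l$.

**Theorem 2.** Under (C1) and (C2), $E\|G(\hat\alpha^\circ-\alpha_0)\|^2\le C(J+\|\rho\|^2)$.

Selection requires two more conditions, of the type used in [13].

**(C3)** For some $\kappa>0$, $\|F\Delta\|^2\ge\kappa\sum_g\|F_g\Delta_g\|^2$ whenever $\sum_{g\notin A}\|F_g\Delta_g\|\le3\sum_{g\in A}\|F_g\Delta_g\|$.

**(C4)** The tuning parameters and signals satisfy
$$\frac{\lambda^2}{k+\|\rho\|^2+b_n}\to\infty,\qquad \lambda'>\frac{3\lambda\sqrt{|A|}}{\kappa},\qquad \min_{g\in A}\|F_g\alpha_{0g}\|>2\lambda',$$
where $b_n=(p+q)k$. If $E\exp(u^\top e_i)\le\exp(K\|u\|^2)$ for all $i$ and $u$, one may take $b_n=\log(p+q)$ instead.

**Theorem 3.** Under (C1), (C3) and (C4), $\Pr(\hat A=A)\to1$.

The benchmark is the oracle GLS estimator, which knows $A$, $\sigma^2$ and $D$:
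$$\tilde\alpha=H^{-1}G^\top S^{-1}y,\qquad H=G^\top S^{-1}G .$$
Fix a nonzero $c\in\mathbb R^J$, for instance one that picks out a coordinate of $\beta$. Define
$$\tau^2=c^\top H^{-1}c,\qquad x=GH^{-1}c,\qquad L=\frac{n\max_i\|x_i\|^2}{\|x\|^2}. \tag{7}$$
Then $\tau^2$ is the oracle variance, and $L$ compares the most influential subject with the average one. We always have $1\le L\le nh$, and $L$ is bounded in both examples of Section 4. We estimate $\tau^2$ by $\hat\tau^2=c^\top\{G^\top(\hat S^1)^{-1}G\}^{-1}c$, again using the selected columns in place of $G$.

The next two theorems are the main results.

**Theorem 4.** Suppose that (C1) and (C2) hold and $\|\rho\|\le1$.

i) We have
$$E\{c^\top(\hat\alpha^\circ-\tilde\alpha)\}^2\le CL\,(\varphi+J/n)\,\tau^2 . \tag{8}$$

ii) If $e$ is Gaussian, then
$$E\{c^\top(\hat\alpha^\circ-\alpha_0)\}^2\le\big\{1+CL(\varphi+J/n)+C\|\rho\|^2\big\}\tau^2 .$$

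iii) If (C3) and (C4) also hold, $L(\varphi+J/n)\to0$ and $\|\rho\|\to0$, then, without normality,
$$\hat\tau/\tau\xrightarrow{P}1,\qquad c^\top(\hat\alpha-\alpha_0)/\hat\tau\xrightarrow{D}N(0,1).$$

The lower bound already holds in the submodel with one constant coefficient and no varying coefficient. Let $\mathcal D=\{D:\frac12I\preceq D\preceq\frac32I\}$. Write $\tilde\beta_D$ and $\tau_D^2$ for the oracle estimator and its variance.

**Theorem 5.** Let $n\ge27$, and let $2\le r\le\min(l,m)$ be integers. Take $\sigma^2=1$ and independent Gaussian random effects and errors. There is a design with $m$ visits per subject and $\operatorname{rank}(W_i)\le r$ such that, for every $D\in\mathcal D$, (C1) and (C2) hold with $V_i=I$, $K=19$, $J=L=1$ and $\rho=0$. For this design and an absolute constant $c_0>0$, every estimator $T$, randomized or not, satisfies:

i) $\displaystyle\sup_{D\in\mathcal D}\tau_D^{-2}E_{\beta,D}(T-\tilde\beta_D)^2\ge c_0\varphi$ for every $\beta$;

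ii) $\displaystyle\sup_{\beta\in\mathbb R,\,D\in\mathcal D}\tau_D^{-2}E_{\beta,D}(T-\beta)^2\ge1+c_0\varphi$.

iii) Moreover, if along a sequence of these designs $(T_n-\beta)/\tau_D\xrightarrow{D}N(0,1)$ uniformly over $\beta\in[1,2]$ and $D\in\mathcal D$, then $lr=o(n)$.

Hence (8) has the exact worst-case order over designs with bounded $L$ and $J=O(n\varphi)$. Since $r\le l$, the conditions $\varphi\to0$ and $lr=o(n)$ are equivalent.

## 3. Practical Computational Issues

The estimator is obtained in one pass.

**Step 1.** Solve the convex problem (3) and retain the groups in $\hat A$.

**Step 2.** Split the subjects, compute residuals within each half, and obtain $\hat S^1$ and $\hat S^2$ from (5).

**Step 3.** Compute (6) and $\hat\tau$.

**Remark 1.** Steps 1 and 3 are routine. Step 2 compares all pairs in $\mathcal N$, whose size can be exponential. It shows what is statistically attainable, and no polynomial running time is claimed. The tuning of Step 2 uses only the design, the working matrices and $K$.

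## 4. Examples

Both examples are theoretical. In both, $|A|$ and the individual covariates are bounded, and the coefficient functions have bounded Hölder norm of order $s>1$. The B-splines have a fixed order greater than $s$ and quasi-uniform knots, and are multiplied by $\sqrt k$, with $k\to\infty$. Constants may now depend on these bounds and on those assumed below.

**Example 1 (few visits).** Let $m_i=m$ be fixed and let $(X_i,Z_i,U_i)$ be independent and identically distributed. The $W_i$ are arbitrary and may depend on the other covariates. Assume the following.

- Condition (C1) holds with $V_i=I$, given the covariates.
- Each $U_{ij}$ has a density bounded away from zero and infinity, and each pair $(U_{ij},U_{ij'})$ with $j\ne j'$ has a bounded density.
- The second moment matrix of $(X_{ij}^\top,Z_{ij}^\top)^\top$ given $U_{ij}$ has eigenvalues bounded away from zero and infinity.
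- The nonzero $|\beta_g|$ and $\|\theta_g\|_{L^2}$ are bounded away from zero.
- Either $p+q$ is bounded, or the errors satisfy the sub-Gaussian bound in (C4).

**Corollary 1.** In Example 1, let $k^2\log n=O(n)$ and $k\log\{n(p+q)\}=o(n)$. Choose
$$k+nk^{-2s}+\log(p+q)\ll\lambda^2\ll\lambda'^2\ll n .$$
Then, for every sequence $l$, $\Pr(\hat A=A)\to1$ and
$$\|\hat\beta-\beta\|^2+\sum_g\|\hat\theta_g-\theta_g\|_{L^2}^2=O_p(k/n+k^{-2s}).$$
If $nk^{-2s}\to0$, then
$$n\|\hat\beta-\tilde\beta\|^2=O_p\big(\min\{1,\sqrt{l/n},\,l^2/n\}+k/n\big).$$
If in addition $l=o(n)$, the conclusion of Theorem 4 iii) holds for every linear combination of the nonzero components of $\beta$.

The choice $k\asymp n^{1/(2s+1)}$ gives the nonparametric rate stated in [1]. Corollary 1 covers the random intercept as the case $l=1$. Unlike [1], it assumes bounded covariates and pair densities, and it uses finer knots for normality.

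When $l(l+1)>nm(m+1)$, a dimension count shows that $\Omega_1,\dots,\Omega_n$ do not determine a positive definite $D$. The bound of Corollary 1 still applies.

**Example 2 (many visits).** Let $m_i=m$ grow and $V_i=I+W_iW_i^\top$. Suppose that each subject has $O(m/k)$ visits in each knot interval, and that the smallest eigenvalue of $M$ is at least a constant multiple of $nm$.

The local support of the splines gives $\|G_i\|^2=O(m)$. Hence $h=O(1/n)$, (C2) holds for large $n$, and $L$ is bounded. Also $\|\rho\|^2=O(nmk^{-2s})$. Assume (C1), (C3), (C4), $k=o(n)$ and $nmk^{-2s}\to0$. Theorems 3 and 4 then give the oracle property for $\beta$ whenever $l\min(l,m)=o(n)$.

## 5. Conclusion and Discussion

Under (C1), (C2), bounded influence and small spline bias, the worst-case cost of an unknown random effect covariance has order $\min\{1,\sqrt{lr/n},l^2/n\}$, up to the term $J/n$ in the upper bound. Particular designs may be easier than the worst case. Three questions are not settled here: whether a polynomial time method attains this order under (C1), whether the term $J/n$ can be removed, and what happens when no comparable working matrices are known.

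## Appendix

We use three standard facts.

**(F1)** [20] An $R\times t$ standard Gaussian matrix $\Gamma$ satisfies $E\|\Gamma\|\le\sqrt R+\sqrt t$. If $t\le R$, its singular values lie within $\sqrt t+z$ of $\sqrt R$ with probability at least $1-2e^{-z^2/2}$. Integration then gives $E\|R^{-1}\Gamma^\top\Gamma-I\|^2\le Ct/R$.

**(F2)** [21] For fixed symmetric $N\times N$ matrices $M_i$ and independent fair signs $s_i$,
$$\Pr\Big(\Big\|\sum s_iM_i\Big\|\ge z\Big)\le2N\exp\Big\{-\frac{z^2}{2\|\sum M_i^2\|}\Big\}.$$
For independent centred symmetric random matrices with $\|M_i\|\le B$,
$$\Pr\Big(\Big\|\sum M_i\Big\|\ge z\Big)\le2N\exp\Big\{-\frac{z^2}{2\|\sum EM_i^2\|+2Bz/3}\Big\}.$$

**(F3)** (Fano's inequality [22]) Suppose that one of $N$ laws $\mathbb P_a$, chosen uniformly, can be identified from an observation with probability at least $1/2$. Then, for every law $\mathbb Q$,
$$\log N\le2\log2+\frac2N\sum_a\mathrm{KL}(\mathbb P_a\,\|\,\mathbb Q).$$

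### A.1. A Packing Bound

**Lemma 1.** Let $0<\epsilon\le1$. If $N$ elements of $\mathcal S$ have pairwise distances greater than $\epsilon$, then $\log N\le Clr/\epsilon^2$.

**Proof.** Put $\bar W_i=V_i^{-1/2}W_i$ and $r_i=\operatorname{rank}(W_i)$. Represent the elements by pairs $(\sigma_a^2,D_a)$.

The numbers $\sigma_a^2\max_i\|V_i^{-1}\|$ lie in $[0,K]$. Some interval of length $\epsilon/2$ therefore contains $N'\ge N/\lceil2K/\epsilon\rceil$ of them. Keep only these indices. The arrays $O^a=(\bar W_iD_a\bar W_i^\top)_i$ are then more than $\epsilon/2$ apart. Since $0\preceq O_i^a\preceq KI$, their distances are unchanged if $d$ is replaced by the metric
$$d_K(P,Q)=\Big\{\frac1n\sum_i\min(\|P_i-Q_i\|,K)^2\Big\}^{1/2}.$$

Let $\bar D$ be the average of the retained $D_a$. Draw $a$ uniformly, and then draw $z_1,\dots,z_R$ independently from $N(0,D_a+\bar D)$. Put
$$\hat O_i=\bar W_i\Big(\frac1R\sum_{j=1}^Rz_jz_j^\top-\bar D\Big)\bar W_i^\top .$$
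The covariance of $\bar W_iz_j$ has rank at most $r_i$ and norm at most $2K$. Hence
$$E\min(\|\hat O_i-O_i^a\|,K)^2\le Cr_i/R,$$
by (F1) when $r_i\le R$ and trivially otherwise. So $E\,d_K(\hat O,O^a)^2\le Cr/R$.

Take $R=\lceil32Cr/\epsilon^2\rceil$. By Markov's inequality, $d_K(\hat O,O^a)\le\epsilon/4$ with probability at least $1/2$. On that event the nearest array identifies $a$.

Apply (F3) with $\mathbb Q=N(0,\bar D)^{\otimes R}$. All these Gaussian laws are supported on, and nondegenerate on, the range of $\bar D$. On that space,
$$\mathrm{KL}\{N(0,D_a+\bar D)\,\|\,N(0,\bar D)\}=\tfrac12\{\operatorname{tr}(\bar D^{-1}D_a)-\log\det(I+\bar D^{-1}D_a)\}\le\tfrac12\operatorname{tr}(\bar D^{-1}D_a).$$
The right side averages to $\operatorname{rank}(\bar D)/2\le l/2$. Thus $\log N'\le2\log2+Rl$, which proves the lemma. ∎

### A.2. Proof of Theorem 1

The diameter of $\mathcal S$ is at most $K$, so we may assume $\varphi<1$. Put $\epsilon=\sqrt\varphi$, and note that $n\epsilon^2\ge1$.

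*Counting points.* For $z\ge\epsilon$,
$$\text{a ball of radius } z \text{ contains at most } \exp(Cn\epsilon z) \text{ points of }\mathcal N. \tag{A.1}$$
If $\varphi=\sqrt{lr/n}$, this follows from Lemma 1, because $lr/\epsilon^2=n\epsilon^2$. If $\varphi=l^2/n$, note that $d$ comes from a norm and that $\mathcal S$ spans a space of dimension at most $2l^2$. Comparing volumes bounds the count by $(1+2z/\epsilon)^{2l^2}\le\exp(4n\epsilon z)$.

*Reduction to one point.* By (C1), $S\in\mathcal S$. By maximality of $\mathcal N$, there is a nonrandom $P\in\mathcal N$ with $d(P,S)\le\epsilon$. Since $\Psi_f$ is antisymmetric,
$$d(\hat S^f,P)\le\max\{\Lambda_f(\hat S^f),\Lambda_f(P)\}=\Lambda_f(P). \tag{A.2}$$

*Replacing residuals by errors.* Fix $Q\in\mathcal N$ with $d_Q:=d(P,Q)\ge4\epsilon$. Terms of (4) with $w_i=0$ vanish and are omitted. Put $\omega_i=\eta|w_i|$, so that $\omega_i\le1$ and $\omega_i\mu_i\le1$.

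The function $\phi_i(z)=\psi\{\eta w_i(z^2-\mu_i)\}$ is constant where $\omega_iz^2\ge2$. It therefore depends on $z$ only through $\bar z=\min(|z|,\sqrt{2/\omega_i})$, and
$$|\phi_i(z+t)-\phi_i(z)|\le\omega_i(2\bar z|t|+t^2)\le\omega_i^2\bar z^2+2t^2 .$$
Let $\xi_i=u_i^\top e_i$ and $\zeta_i=\phi_i(\xi_i)+\omega_i^2\bar\xi_i^2$. Then
$$\Psi_f(P,Q)\le \Theta_Q+2\Delta^2,\qquad \Theta_Q=\sum_{i\in I_f}\zeta_i,\qquad \Delta^2=\|\hat e_{(f)}-e_{(f)}\|^2 . \tag{A.3}$$
If $\Pi_f$ is the projection on the columns of $G_{(f)}$, then $\hat e_{(f)}-e_{(f)}=-\Pi_fe_{(f)}+(I-\Pi_f)\rho_{(f)}$. Hence $E\Delta^2\le KJ+\|\rho\|^2$.

*An exponential bound.* We have $|\psi(z)-z|\le z^2$ and $E(\xi_i^2-\mu_i)^2\le2K^2$. It follows that
$$\zeta_i\le3,\qquad E\zeta_i\le\eta w_i(u_i^\top S_iu_i-\mu_i)+3K^2\omega_i^2,\qquad E\zeta_i^2\le6K^2\omega_i^2 .$$
Since $\sum w_i^2=nd_Q^2$, the Cauchy-Schwarz inequality gives
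$$\sum_iw_i(u_i^\top S_iu_i-\mu_i)=\sum_iw_iu_i^\top(S_i-P_i)u_i-\tfrac12nd_Q^2\le nd_Q\epsilon-\tfrac12nd_Q^2\le-\tfrac14nd_Q^2 .$$
Each subject belongs to $I_f$ independently with probability $1/2$, and $e^z\le1+z+2z^2$ for $z\le3$. Therefore
$$\log Ee^{\Theta_Q}\le\tfrac12\sum_i(E\zeta_i+2E\zeta_i^2)\le\Big(-\frac\eta8+8K^2\eta^2\Big)nd_Q^2=-\frac{\eta nd_Q^2}{16}.$$
By Markov's inequality,
$$\Pr(\Theta_Q\ge-\eta nd_Q^2/32)\le\exp(-\eta nd_Q^2/32). \tag{A.4}$$

*Union bound.* Let $z_*$ be the largest $d_Q\ge4\epsilon$ for which the event in (A.4) occurs, or zero if there is none. Splitting into dyadic shells and using (A.1),
$$\Pr(z_*\ge z)\le\sum_{j\ge0}\exp\{Cn\epsilon2^{j+1}z-\eta n4^jz^2/32\}\le2\exp(-\eta nz^2/64)$$
for $z\ge C'\epsilon$, where $C'$ depends only on $K$. Hence $Ez_*^2\le C\epsilon^2$.

By (A.3), $\Lambda_f(P)^2\le\max\{16\epsilon^2,z_*^2,64\Delta^2/(\eta n)\}$. Taking expectations and using (A.2) completes the proof. ∎

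### A.3. Proof of Theorem 2

Condition on the split and on the responses outside $I_f$. Then $\hat\Sigma_f$ is fixed, while $e_{(f)}$ has mean zero and covariance $S_{(f)}$. On $\mathcal E$,
$$\hat H_f\succeq M/(4K). \tag{A.5}$$
Let $\hat\alpha_f$ be the $f$th summand in (6), and let $\hat\Pi$ be the rank $J$ projection on the columns of $\hat\Sigma_f^{-1/2}G_{(f)}$. By (A.5),
$$\|G(\hat\alpha_f-\alpha_0)\|^2\le4K\|\hat\Pi\hat\Sigma_f^{-1/2}(e_{(f)}+\rho_{(f)})\|^2 .$$
The conditional mean of the right side is at most $4K(K^2J+K\|\rho\|^2)$. Off $\mathcal E$, the least squares fit has conditional risk at most $KJ+\|\rho\|^2$, given the split. ∎

### A.4. Proof of Theorem 3

Let $\Pi_g$ be the projection on the columns of $F_g$. Since $E\|\Pi_ge\|^2\le Kk$, we have $\max_g\|\Pi_ge\|^2=O_p\{(p+q)k\}$. In the sub-Gaussian case, take a $1/2$-net with at most $5^k$ points in the unit sphere of each column space. A union bound then improves the estimate to $O_p\{k+\log(p+q)\}$. By (C4), $\max_g\|\Pi_g(e+\rho)\|\le\lambda/2$ with probability tending to one.

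On this event put $\Delta=\check\alpha-\alpha_0$ and $t_g=\|F_g\Delta_g\|$. Comparing the objective (3) at $\check\alpha$ and at $\alpha_0$ gives
$$\|F\Delta\|^2\le3\lambda\sum_{g\in A}t_g-\lambda\sum_{g\notin A}t_g .$$
So (C3) applies, and $\kappa\|t\|^2\le3\lambda\sqrt{|A|}\,\|t\|$. Hence $\max_gt_g<\lambda'$, and the signal condition in (C4) gives $\hat A=A$. ∎

### A.5. Proof of Theorem 4

Put $\vartheta=H^{-1}c$ and $a=S^{-1}x$, so that $x=G\vartheta$, $G^\top a=c$ and $c^\top\tilde\alpha=a^\top y$. Since $\tau^2=a^\top Sa=x^\top S^{-1}x$,
$$\|a\|^2+\|x\|^2\le C\tau^2,\qquad \max_i(\|a_i\|^2+\|x_i\|^2)\le CL\tau^2/n. \tag{A.6}$$
Let $s_i=1$ for $i\in I_1$ and $s_i=-1$ for $i\in I_2$.

**Part i).** The matrices $M_i=M^{-1/2}G_i^\top G_iM^{-1/2}$ sum to $I$ and satisfy $\|\sum M_i^2\|\le h$. By (F2) and (C2),
$$\Pr(\mathcal E^c)\le\Pr\Big(\Big\|\sum s_iM_i\Big\|\ge\tfrac12\Big)\le2Je^{-1/(8h)}\le2J/n .$$
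Off $\mathcal E$, we have $c^\top(\hat\alpha^\circ-\tilde\alpha)=-a^\top(I-GM^{-1}G^\top)(e+\rho)$. The split is independent of $e$, so $\mathcal E^c$ contributes at most $C\tau^2J/n$ to (8).

On $\mathcal E$, put $\hat a_f=\hat\Sigma_f^{-1}G_{(f)}\hat H_f^{-1}c$. Since $G_{(f)}^\top\hat a_f=c$,
$$c^\top(\hat\alpha^\circ-\tilde\alpha)=\frac12\sum_{f=1}^2(\hat a_f-2a_{(f)})^\top(e_{(f)}+\rho_{(f)}). \tag{A.7}$$
Under the conditioning used in A.3, the $f$th summand has second moment at most $(K+1)\|\hat a_f-2a_{(f)}\|^2$.

Define
$$\delta_f=(\hat\Sigma_f^{-1}-S_{(f)}^{-1})x_{(f)},\qquad \gamma_f=c-2G_{(f)}^\top a_{(f)}=\pm\sum_is_iG_i^\top a_i .$$
Then $c=2\hat H_f\vartheta+\gamma_f-2G_{(f)}^\top\delta_f$, and therefore
$$\hat a_f-2a_{(f)}=2\delta_f+\hat\Sigma_f^{-1}G_{(f)}\hat H_f^{-1}(\gamma_f-2G_{(f)}^\top\delta_f).$$
By (A.5), $\|\hat\Sigma_f^{-1}G_{(f)}\hat H_f^{-1}z\|^2\le4K^2\|M^{-1/2}z\|^2$ for every $z$. Also $\|M^{-1/2}G_{(f)}^\top\|\le1$. Thus, on $\mathcal E$,
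$$\|\hat a_f-2a_{(f)}\|^2\le C(\|\delta_f\|^2+\|M^{-1/2}\gamma_f\|^2).$$

For the first term, $\|P_i^{-1}-S_i^{-1}\|\le K^2\|P_i-S_i\|$ for all $P\in\mathcal S$. By (A.6) and Theorem 1,
$$E\|\delta_f\|^2\le CL\tau^2\,E\,d(\hat S^{3-f},S)^2\le CL\tau^2(\varphi+J/n). \tag{A.8}$$
For the second term, independence of the signs gives
$$E\|M^{-1/2}\gamma_f\|^2=\sum_ia_i^\top G_iM^{-1}G_i^\top a_i\le J\max_i\|a_i\|^2\le CL\tau^2J/n .$$
Together with (A.7), these bounds prove (8).

**Part ii).** The argument is that of [9]. Adding $Gz$ to $y$ leaves the residuals and weights unchanged, and adds $z$ to both $\hat\alpha^\circ$ and $\tilde\alpha$. So $\hat\alpha^\circ-\tilde\alpha$ is a function of the split and of $y-G\tilde\alpha$. Under normality it is independent of $\tilde\alpha$, and hence of $a^\top e$. Thus
$$E\{c^\top(\hat\alpha^\circ-\alpha_0)\}^2=\tau^2+E\{a^\top\rho+c^\top(\hat\alpha^\circ-\tilde\alpha)\}^2 .$$
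Now apply (8) and $(a^\top\rho)^2\le C\tau^2\|\rho\|^2$.

**Part iii).** By Theorem 3, part i) and $\|\rho\|\to0$,
$$c^\top(\hat\alpha-\alpha_0)=a^\top e+o_p(\tau).$$
By (C1) and (A.6), $\sum_iE(a_i^\top e_i)^4\le CL\tau^4/n=o(\tau^4)$. Lyapunov's theorem gives $a^\top e/\tau\xrightarrow{D}N(0,1)$.

For the variance, we may work with the true columns by Theorem 3. Put $\hat H=G^\top(\hat S^1)^{-1}G$ and $\delta=\{(\hat S^1)^{-1}-S^{-1}\}x$. As in (A.8), $\|\delta\|=o_p(\tau)$. Since $c=\hat H\vartheta-G^\top\delta$ and $\|G\hat H^{-1}G^\top\|\le K$,
$$\hat\tau^2=\tau^2-x^\top\delta+\delta^\top G\hat H^{-1}G^\top\delta=\tau^2\{1+o_p(1)\}.\qquad\blacksquare$$

### A.6. Proof of Theorem 5

All constants in this proof are absolute.

*The design.* Put $t=\lfloor r/2\rfloor$ and $l_0=\lfloor l/2\rfloor$. Let $b_*$ be the point of $[t,l_0]$ nearest to $\sqrt{nt/l}$, and let $b$ be the largest multiple of $t$ not exceeding $b_*$. Then $b\ge b_*/2$. Put $B=\lfloor l_0/b\rfloor$, so that $Bb\ge l/6$.

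We use block diagonal matrices $D$ with $B$ blocks
$$\begin{pmatrix}I_b&2\Xi_a\\2\Xi_a^\top&I_b\end{pmatrix},\qquad\|\Xi_a\|\le\tfrac14,\quad a=1,\dots,B,$$
and the identity on any remaining coordinates. They belong to $\mathcal D$. Write $\Xi=(\Xi_1,\dots,\Xi_B)$.

Cut every row of every $\Xi_a$ into segments of length $t$, called cells. There are $Bb^2/t$ cells. Distribute the subjects among them as evenly as possible. Each cell then has at most
$$\nu=1+\frac{6nt}{lb}$$
subjects. Let $\xi_i\in\mathbb R^t$ hold the entries of $\Xi$ in the cell of subject $i$.

The first row of $W_i$ picks out the random effect that indexes the row of this cell. The next $t$ rows pick out the effects that index its columns, and any other rows are zero. Set $X_{i1}=1$ and $X_{ij}=0$ for $j>1$.

Then $\operatorname{rank}(W_i)=t+1\le r$, and $I\preceq\Omega_i\preceq\frac52I$ for all $D\in\mathcal D$. Also $h=1/n$ and $J=L=1$. This verifies the stated conditions.

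Let $Y_i'=(Y_{i2},\dots,Y_{i,t+1})^\top$. For the matrices $D$ above,
$$Y_i'\sim N(0,2I),\qquad Y_{i1}\mid Y_i'\sim N(\beta+\xi_i^\top Y_i',\,\omega_i),\qquad \omega_i=2-2\|\xi_i\|^2\in[\tfrac{15}8,2].$$
The other responses are independent noise. With $\eta_i=Y_{i1}-\beta-\xi_i^\top Y_i'$, it follows that
$$\tau_D^{-2}=\sum_i\omega_i^{-1},\qquad \tilde\beta_D=\beta+\sum_ip_i\eta_i,\qquad p_i=\tau_D^2/\omega_i .$$
In particular $\sum p_i=1$ and $1/n\le\tau_D^2\le2/n$.

*The prior.* Let $\phi$ be the density of a $b\times b$ matrix with independent $N(0,\delta^2)$ entries, where $\delta=1/(32\sqrt b)$. Let $\chi$ equal $1$ on $[0,\frac18]$, equal $0$ on $[\frac14,\infty)$, and be linear in between. Draw the $\Xi_a$ independently from the density
$$\pi_1(\cdot)\propto\chi(\|\cdot\|)^2\phi(\cdot),$$
and let $\pi$ be their joint density. By (F1) and Markov's inequality, the normalizing integral is at least $1/2$.

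The function $\chi(\|\cdot\|)$ is $8$-Lipschitz for the Frobenius norm. The trace of the Fisher information of $\pi_1$ is therefore
$$4\int\|\nabla\sqrt{\pi_1}\|_F^2\le16\Big(64+\frac{b^2}{4\delta^2}\Big)\le Cb^3 .$$
The density $\pi_1$ is invariant under permutations of rows and of columns. So each entry has Fisher information at most $Cb$.

**Part i).** Fix $\beta$, and let $E$ average over the prior and the data. We may condition on any randomization in $T$, and we may assume $E(T-\tilde\beta_D)^2<\infty$. Note that $Y'=(Y_i')_i$ is independent of $\Xi$.

Let $z$ be the array, shaped like $\Xi$, whose entries in a cell are the sum of $Y_i'$ over the subjects of that cell. Write $z_i$ for its entries in the cell of subject $i$. Let $\partial_z$ denote differentiation in $\Xi$ along $z$, with the data held fixed. With $p_\Xi$ the density of the data, put $\ell=\partial_z\log(\pi p_\Xi)$.

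Given $(\Xi,Y')$, the likelihood scores of the subjects are independent and centred. The entries of $z$ are independent and centred, and their variances sum to $2nt$. The formula for Gaussian Fisher information then gives
$$E\ell^2\le Cntb+\sum_iE\Big\{\frac{(z_i^\top Y_i')^2}{\omega_i}+\frac{8(z_i^\top\xi_i)^2}{\omega_i^2}\Big\}.$$
For a cell with $\nu'\le\nu$ subjects, $E(z_i^\top Y_i')^2=4t(t+\nu'+1)$ and $E(z_i^\top\xi_i)^2\le\nu'/8$. Since $t\le b$,
$$E\ell^2\le Cnt(b+\nu).$$

For fixed data, $(T-\tilde\beta_D)\pi p_\Xi$ is a Lipschitz function of $\Xi$ with compact support. Integration by parts yields
$$E\{(T-\tilde\beta_D)\ell\}=E\,\partial_z\tilde\beta_D=\sum_iE(\eta_i\,\partial_zp_i)-\sum_iE(p_i\,z_i^\top Y_i')=-2t .$$
Here the first sum vanishes because $E(\eta_i\mid\Xi,Y')=0$. The second equals $2t$ because $p_i$ depends only on $\Xi$, $E(z_i^\top Y_i')=2t$ and $\sum p_i=1$. By the Cauchy-Schwarz inequality,
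$$nE(T-\tilde\beta_D)^2\ge\frac{t}{C\{b+nt/(lb)\}} .$$

There are three cases.

- If $\sqrt{nt/l}\le t$, then $b=t$ and the right side is at least $1/C$.
- If $t\le\sqrt{nt/l}\le l_0$, then $b\asymp\sqrt{nt/l}$ and it is at least $\sqrt{lt/n}/C$.
- If $\sqrt{nt/l}\ge l_0$, then $b\asymp l$ and $b\le nt/(lb)$, so it is at least $l^2/(Cn)$.

Since $t\ge r/3$, in every case
$$nE(T-\tilde\beta_D)^2\ge2c_0\varphi\quad\text{for every fixed }\beta\text{ and every }T. \tag{A.9}$$
As $\tau_D^2\le2/n$, part i) follows.

**Part ii).** Also draw $\beta\sim N(\frac32,v)$, independently of $\Xi$. Put $\varkappa=v/(v+\tau_D^2)$. Given the data and $\Xi$, $\beta$ is normal with mean $\tilde\beta_D-(1-\varkappa)(\tilde\beta_D-\frac32)$ and variance $\varkappa\tau_D^2$. Hence
$$\frac{T-\beta}{\tau_D}=\frac{T-\tilde\beta_D}{\tau_D}+N_0+R_v, \tag{A.10}$$
where $N_0$ is standard normal and independent of the data and $\Xi$, and
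$$R_v=(1-\varkappa)(\tilde\beta_D-\tfrac32)/\tau_D-(1-\sqrt\varkappa)N_0,\qquad ER_v^2\le2E(1-\varkappa)\le\frac4{nv}.$$
By (A.9), the left side of (A.10) has $L^2$ norm at least $\sqrt{1+c_0\varphi}-2/\sqrt{nv}$. Letting $v\to\infty$ proves part ii).

**Part iii).** Take $v=n^{-1/2}$. Then $\Pr(1\le\beta\le2)\to1$ and $R_v\to0$ in probability. By the assumed uniform convergence, the left side of (A.10) tends to $N(0,1)$ under the prior. Since $N_0$ is independent of the first term on the right, the characteristic function of that term tends to one. Thus $\sqrt n(T_n-\tilde\beta_D)\to0$ in probability.

For $u>0$, let $T_n'$ be the point of $[\beta-u/\sqrt n,\ \beta+u/\sqrt n]$ nearest to $T_n$. Comparing it with the same truncation of $\tilde\beta_D$ and using bounded convergence, we obtain
$$\limsup_n nE(T_n'-\tilde\beta_D)^2\le E(\sqrt2|N_0|-u)_+^2 .$$
For each fixed $\beta$, $T_n'$ is an estimator, so (A.9) applies to it. Letting $u\to\infty$ gives $\varphi\to0$, that is, $lr=o(n)$. ∎

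### A.7. Proof of Corollary 1

We use the following properties of the scaled B-splines [23]. They are bounded by $\sqrt k$, their supports have length $O(1/k)$, and boundedly many are nonzero at any point. The $L^2$ norm of a spline is comparable to the Euclidean norm of its coefficients. The coefficient functions have spline approximations with uniform error $O(k^{-s})$. In particular $J=O(k)$ and $\|\rho\|^2=O(nk^{-2s})$. The statements about the design below hold with probability tending to one.

*Conditions (C2)-(C4).* By the assumptions and these properties, $E(F^\top F)/n$ has eigenvalues bounded away from zero and infinity. Apply the second inequality of (F2) to the Gram matrix of each pair of groups. The summands have norm $O(k)$ and total variance $O(nk)$, so
$$\max_{g,g'}\frac1n\|F_g^\top F_{g'}-EF_g^\top F_{g'}\|=O_p\Big(\sqrt{k\log\{n(p+q)\}/n}\Big)=o_p(1).$$
Thus $\|F_g\Delta_g\|^2\asymp n\|\Delta_g\|^2$ uniformly in $g$.

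On the cone in (C3), $\sum_g\|\Delta_g\|\le C\|\Delta\|$ because $|A|$ is bounded. Hence $\|F\Delta\|^2\ge n\|\Delta\|^2/C$ there, and (C3) holds with a fixed $\kappa$. Likewise the eigenvalues of $M$ are of order $n$, so $h=O(k/n)$ and (C2) holds. The active signals $\|F_g\alpha_{0g}\|$ are at least $\sqrt n/C$, so (C4) holds. Theorems 2 and 3 now give the first two assertions.

*Boundedness of $L$.* Let $c$ involve only the coordinates of $\beta$. Split $\vartheta=H^{-1}c$ into its spline part $\vartheta_\gamma$ and its parametric part $\vartheta_\beta$.

Since $n/k^2\ge(\log n)/C$, Bernstein's inequality and a union bound show that each spline support contains $O(n/k)$ visit times. They also show that each product of two supports contains $O(n/k^2)$ pairs $(U_{ij},U_{ij'})$ with $j\ne j'$.

Write the spline block of $H/n$ as $Q_0+Q_1$, where $Q_0$ comes from the diagonal entries of the $\Omega_i^{-1}$ and $Q_1$ from the other entries. All entries of $\Omega_i^{-1}$ are bounded by $K$. By the counts, the entries of $Q_1$ are $O(1/k)$, and those of the cross block $H_{\gamma\beta}/n$ are $O(k^{-1/2})$. The equation $H\vartheta=c$ therefore gives
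$$\|Q_0\vartheta_\gamma\|_\infty=\|Q_1\vartheta_\gamma+n^{-1}H_{\gamma\beta}\vartheta_\beta\|_\infty\le Ck^{-1/2}\|\vartheta\|.$$

When the coordinates are ordered by knot, $Q_0$ is banded. Its eigenvalues lie in a fixed interval $[c_1,C_1]\subset(0,\infty)$, because the diagonal entries of $\Omega_i^{-1}$ lie in $[K^{-1},K]$. In the series
$$Q_0^{-1}=C_1^{-1}\sum_{j\ge0}(I-Q_0/C_1)^j,$$
the $j$th power has $O(j+1)$ nonzero entries per row, each at most $(1-c_1/C_1)^j$ in modulus. So $Q_0^{-1}$ has bounded absolute row sums, and $\|\vartheta_\gamma\|_\infty\le Ck^{-1/2}\|\vartheta\|$.

It follows that $\|x_i\|\le C\|\vartheta\|$ for all $i$, while $\|x\|^2\ge n\|\vartheta\|^2/C$. Hence $L\le C$. Finally, $\tau^2\asymp\|c\|^2/n$ and $r\le m$, so Theorems 3 and 4 give the remaining assertions. ∎
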